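# A Short Proof that Loading a Sigmoidal Network is NP-hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hammer proved that it is NP-hard to load the sigmoidal 3-node architecture with a prescribed accuracy and bounded output weights. We give a short proof which replaces the analysis of the classification boundary by one telescoping sum. It uses only that the activation is monotone and bounded.

## 1. Introduction

A basic question about a feedforward architecture is whether some choice of weights classifies a given set of examples correctly. This loading problem is hard even for very small networks, as soon as the input dimension may grow.

Blum and Rivest proved NP-completeness for three threshold nodes by a reduction from set splitting [1]. DasGupta, Siegelmann, and Sontag treated the semilinear activation [3], and Šíma the standard sigmoid under a condition which holds, for example, for zero output bias [8]. Jones showed that interpolation with two monotone Lipschitzian sigmoidal nodes is NP-hard [6]. Our subject is Hammer's theorem on classification by the standard sigmoid with accuracy $\epsilon\in\,]0,0.5[$ and output weights bounded by $B\ge2$ [5]. Its proof computes the possible shapes of the classification boundary, excludes the unwanted ones by two configurations of extra points, and finishes with a convexity argument. DasGupta and Hammer extended the result to approximate loading [2]. Under the assumption $\mathrm{NP}\ne\mathrm{RP}$, intractability can also be deduced, by rounding the hidden nodes to step functions, from the much deeper theorem of Khot and Saket on intersections of two halfspaces [7].

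We prove Hammer's theorem directly from set splitting, without studying the boundary. The basic patterns come from [1], and we translate between weights and splittings as in [5]. The new step is to repeat the patterns at the scales $1,3,9,\dots$. A triple which is not split then forces the contribution of one hidden node to grow by more than $2\epsilon$ from each scale to the next. A bounded node cannot do this for long.

## 2. The loading problem

A **squashing function** is a nondecreasing function $\sigma:\mathbb R\to[0,1]$ with limit $0$ at $-\infty$ and limit $1$ at $+\infty$. The main example is $\mathrm{sgd}(x)=1/(1+\mathrm e^{-x})$. A network of the **3-node architecture** with activation $\sigma$ is a function

$$f(\mathbf x)=\alpha\,\sigma(a_0+\mathbf a^t\mathbf x)+\beta\,\sigma(b_0+\mathbf b^t\mathbf x)+\gamma ,$$

where $\mathbf a,\mathbf b\in\mathbb R^n$ and $a_0,b_0,\alpha,\beta,\gamma\in\mathbb R$.

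An instance of the **loading problem with accuracy $\epsilon$ and weight restriction $B$** consists of a dimension $n$ and finitely many positive and negative examples in $\mathbb Q^n$. The question is whether some network with $|\alpha|<B$ and $|\beta|<B$ satisfies $f>\epsilon$ on all positive examples and $f<-\epsilon$ on all negative ones. For $\sigma=\mathrm{sgd}$ this is the problem of [5].

## 3. A monotone view

Take a network with a squashing activation and weight restriction $B$. If $\alpha\ge0$, put $\varphi(s)=\alpha\,\sigma(a_0+s)$. If $\alpha<0$, put $\varphi(s)=\alpha\,\sigma(a_0-s)$ and rename $-\mathbf a$ as $\mathbf a$. Define $\psi$ from the second node in the same way. Then

$$(*)\qquad f(\mathbf x)=\varphi(\mathbf a^t\mathbf x)+\psi(\mathbf b^t\mathbf x)+\gamma ,$$

where $\varphi$ and $\psi$ are nondecreasing and each takes its values in an interval of length less than $B$.

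## 4. Main theorem

Hammer's theorem is the case $\sigma=\mathrm{sgd}$, $\epsilon<0.5$, $B\ge2$ of the following.

**Theorem 1** *Fix a squashing function $\sigma$ and numbers $\epsilon>0$ and $B>2\epsilon$. Loading the 3-node architecture with activation $\sigma$, accuracy $\epsilon$, and weight restriction $B$ is NP-hard.*

**Proof:** In the **set splitting problem** we are given $S=\{1,\dots,n\}$ and $m$ triples of elements of $S$. We ask for a partition $S=S_1\cup S_2$ such that every triple meets both parts. This problem is NP-complete [4, problem SP4]. (A set with two elements can be written as a triple with a repeated entry.)

**Reduction:** Let $T=\lceil B/(2\epsilon)\rceil$, and let $\mathbf e_1,\dots,\mathbf e_n$ be the unit vectors of $\mathbb R^n$. With $r$ running through $0,\dots,T$, take

- as positive examples the points $3^r\mathbf e_i$ for all $i\in S$,
- as negative examples the origin and the points $3^r(\mathbf e_i+\mathbf e_j+\mathbf e_k)$ for all given triples $(i,j,k)$.

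Since $T$ is a constant, this takes polynomial time.

**From a splitting to a network:** Put $(a_i,b_i)=(1,-2)$ for $i\in S_1$ and $(a_i,b_i)=(-2,1)$ for $i\in S_2$. Every triple meets both parts, so $\mathbf a^t\mathbf x\le0$ and $\mathbf b^t\mathbf x\le0$ at each negative example. At each positive example, one of these two numbers is at least $1$ and the other is negative. Choose $w$ with $2\epsilon<w<B$ and set

$$f(\mathbf x)=w\,\sigma\big(K(\mathbf a^t\mathbf x-0.5)\big)+w\,\sigma\big(K(\mathbf b^t\mathbf x-0.5)\big)-w/2 .$$

As $K\to\infty$, this tends to $w/2>\epsilon$ at the positive examples and to $-w/2<-\epsilon$ at the negative ones. Hence a sufficiently large $K$ loads all examples.

**From a network to a splitting:** Let a network $f$ load the examples, and write it in the form $(*)$. For each $i$ we have $f(\mathbf e_i)>f(\mathbf 0)$, so $a_i>0$ or $b_i>0$ by monotonicity. Put $S_1=\{i\mid a_i>0\}$ and $S_2=S\setminus S_1$. Then $b_i>0$ for all $i\in S_2$.

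Suppose that a triple $(i,j,k)$ lies within one part. Then one of the vectors $\mathbf a$, $\mathbf b$ is positive at all three places. Since $(*)$ is symmetric in the two nodes, we may assume that it is $\mathbf a$. Order the triple so that $b_i$ is the least of $b_i,b_j,b_k$. Then

$$a_i+a_j+a_k\ge a_i\qquad\text{and}\qquad b_i+b_j+b_k\ge3b_i .$$

For $r=0,\dots,T-1$, the labels and monotonicity therefore give

$$\begin{aligned}
\epsilon&<f(3^{r+1}\mathbf e_i)&&=\ \varphi(3^{r+1}a_i)+\psi(3^{r+1}b_i)+\gamma,\\
-\epsilon&>f\big(3^r(\mathbf e_i+\mathbf e_j+\mathbf e_k)\big)&&\ge\ \varphi(3^{r}a_i)+\psi(3^{r+1}b_i)+\gamma .
\end{aligned}$$

Subtraction cancels $\psi$ and $\gamma$ and leaves $\varphi(3^{r+1}a_i)-\varphi(3^ra_i)>2\epsilon$. Summing over $r$, we obtain

$$\varphi(3^Ta_i)-\varphi(a_i)>2\epsilon T\ge B .$$

But any two values of $\varphi$ differ by less than $B$. So every triple meets both $S_1$ and $S_2$. □

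The same examples serve for activations which are only close to a monotone function.

**Corollary 2** *Let $\tau$ be bounded and monotone, let $D=\sup\tau-\inf\tau$, and let $\sigma$ satisfy $|\sigma(x)-\tau(x)|\le\delta$ for all $x$. If $B>0$ and $2B\delta<\epsilon<BD/2-2B\delta$, then loading with activation $\sigma$, accuracy $\epsilon$, and weight restriction $B$ is NP-hard. In particular, this holds for $\tanh$ whenever $0<\epsilon<B$.*

**Proof:** Write $\tau(x)=\inf\tau+D\,\tau_0(\pm x)$ with a squashing function $\tau_0$. The $\tau$-networks with restriction $B$ are exactly the $\tau_0$-networks with restriction $BD$. Exchanging $\sigma$ and $\tau$ in a network with restriction $B$ changes its output by at most $2B\delta$.

Use the reduction above with $T=\lceil BD/(2\epsilon-4B\delta)\rceil$. The construction of a network works for any $T$, so a splitting yields a $\tau$-network with accuracy $\epsilon+2B\delta<BD/2$, and hence a $\sigma$-network with accuracy $\epsilon$. Conversely, a $\sigma$-network with accuracy $\epsilon$ yields a $\tau$-network with accuracy $\epsilon-2B\delta>0$, and hence a splitting. For $\tanh$, take $\delta=0$ and $D=2$. □

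## 5. Discussion

The proof needs no derivatives, no convexity, and no auxiliary coordinates. Its cost is a constant factor in the number of examples: we use up to $(T+1)(n+m)+1$, where [5] uses $n+m+15$.

Hammer points out that the convexity argument fails for monotone piecewise linear activations. She also asks whether activations which can load every consistent pattern set, as in [9], keep this property once accuracy and weights are restricted. Corollary 2 with $\delta=0$ answers both points for bounded monotone activations: the restricted problem is NP-hard whenever $BD>2\epsilon$.

The condition $B>2\epsilon$ in Theorem 1 is optimal unless $\mathrm P=\mathrm{NP}$. Indeed, let $B\le2\epsilon$ and let $f$ load a pattern set. For a positive example $\mathbf p$ and a negative example $\mathbf q$ we have $f(\mathbf p)-f(\mathbf q)>B$, of which $\psi$ supplies less than $B$. Thus $\mathbf a^t\mathbf p>\mathbf a^t\mathbf q$, and the set is linearly separable. If $\epsilon<B$, every linearly separable set can in turn be loaded with two identical steep nodes. If $\epsilon\ge B$, only sets with a single label can be loaded. In both cases the problem is decidable in polynomial time.

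The number of scales depends on $B/\epsilon$. Our argument therefore does not decide the complexity of loading the sigmoidal architecture when accuracy and output weights are unrestricted.
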